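\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On a Short Proof of the Condition Number Upper Bound for Two-Sided L-BFGS via the Law of Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-Sided L-BFGS is a limited-memory quasi-Newton method that stores a curvature pair only if the pair passes two tests, with thresholds $\epsilon\le M$. The main theorem of \citet{Li26a} bounds the condition numbers of its inverse Hessian approximations by an explicit constant $\kappa_{\max}$, which depends on $\epsilon$, $M$, the memory depth $m$, and the dimension. Such bounds are usually obtained by tracking a trace and a determinant, or by estimating the approximation and its inverse through two different recursions. We give a proof in which one application of the law of cosines controls both ends of the spectrum. It uses only the formula that defines the update, and it yields the dimension-free bound $(4M/\epsilon)^m$, which never exceeds $\kappa_{\max}$. Global convergence follows by the standard argument. Two examples show that the exponent $m$ is the best the two tests can give on their own, and that an eigenvalue enclosure used in the original proof is false, although the condition number bound is true.
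\end{abstract}

\section{Introduction}

A quasi-Newton method minimizes $f:\mathbb{R}^n\to\mathbb{R}$ by the iteration
\[
x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-H_kg_k,\qquad g_k=\nabla f(x_k),
\]
in which $H_k$ stands in for the inverse Hessian. The step length $\alpha_k>0$ is commonly chosen to meet the \textit{strong Wolfe conditions}
\begin{equation}\label{eq:wolfe}
f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Tp_k,\qquad |g_{k+1}^Tp_k|\le c_2|g_k^Tp_k|,
\end{equation}
where $0<c_1<c_2<1$ \citep{NW06}. Each step supplies a \textit{curvature pair} $(s,y)=(x_{k+1}-x_k,\,g_{k+1}-g_k)$. When $y^Ts>0$, the \textit{BFGS update} of a symmetric matrix $H$ by this pair is the symmetric matrix
\begin{equation}\label{eq:bfgs}
H^+=(I-\rho sy^T)H(I-\rho ys^T)+\rho ss^T,\qquad \rho=\frac{1}{y^Ts}.
\end{equation}

\subsection{Limited-Memory BFGS (L-BFGS)}

L-BFGS \citep{Noc80,LN89} keeps a buffer of at most $m$ pairs. For a fixed iteration $k$, we relabel the stored pairs as $(s_1,y_1),\dots,(s_{\hat m},y_{\hat m})$, oldest first, with $\hat m\le m$. Starting from a seed $H^{(0)}$, let $H^{(j)}$ be the update \eqref{eq:bfgs} of $H^{(j-1)}$ by $(s_j,y_j)$. Then $H_k=H^{(\hat m)}$. The two-loop recursion evaluates $H_kg_k$ without forming these matrices.

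\subsection{Oren-Spedicato Scaling}

To a pair with $y^Ts>0$ we attach its \textit{Oren-Spedicato (OS) factor} $\gamma$ \citep{OS76} and its \textit{angle} $\theta\in[0,\pi/2)$:
\begin{equation}\label{eq:os}
\gamma=\frac{y^Ts}{\|y\|^2},\qquad \cos\theta=\frac{y^Ts}{\|s\|\,\|y\|}.
\end{equation}
We write $\gamma_j$ and $\theta_j$ for those of the $j$th stored pair. OS scaling takes the seed from the newest pair, $H^{(0)}=\gamma_{\hat m}I$. All norms are Euclidean, and the \textit{condition number} of a symmetric positive definite matrix is $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$.

\subsection{Contributions}

Building on the cautious updating of \citet{LF01}, the Two-Sided L-BFGS algorithm of \citet{Li26a} stores a pair only if it lies in the \textit{envelope}
\begin{equation}\label{eq:env}
\frac{y^Ts}{\|s\|^2}\ge\epsilon,\qquad \frac{\|y\|^2}{y^Ts}\le M.
\end{equation}
Theorem 6 of that paper asserts that $\kappa(H_k)$ is then at most an explicit constant $\kappa_{\max}(n,m,\epsilon,M)$. The argument belongs to the trace-determinant tradition of \citet{LN89} and \citet{BN89}. In a sequel, \citet{Li26b} restricts it to the span of the stored vectors in order to remove the dependence on $n$.

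Dimension-free bounds were already available by shorter routes. \citet[Lemma 1]{GGR16} give one for block L-BFGS. The closest result, which also has the shortest earlier proof that we know, is Lemma 4.1 of \citet{MAM24}. It assumes exactly \eqref{eq:env}, and for $\epsilon\le1\le M$ it gives $\kappa(H_k)\le(m+1)5^m(M/\epsilon)^{m+1}$. Its proof has three parts. One shows that positive definiteness is preserved, one bounds $\|H_k^{-1}\|$ through the direct BFGS formula for the Hessian approximation, and one (left there to the reader) bounds $\|H_k\|$ through \eqref{eq:bfgs}. They are joined by the Sherman-Morrison-Woodbury fact that the two formulas produce mutually inverse matrices. \citet[Lemma 1]{LBOL20} work with \eqref{eq:bfgs} alone, at the price of an eigenvector analysis of the update of a scaled identity.

Our observation is that \eqref{eq:bfgs} splits each vector into two pieces, measuring one with the old matrix and the other with the OS factor, and that $\theta$ controls the angle between the pieces. This leads to the following.

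\begin{itemize}
\item \textbf{One Estimate for Both Ends of the Spectrum:} Lemma~\ref{lem:angle} in $\S$3 gives the upper bound, the lower bound, and positive definiteness at once. It needs no second update formula, matrix inverse, trace, determinant, or eigenvector.

\item \textbf{The Full Theorem with a Smaller Constant:} Theorem~\ref{thm:main} gives $\kappa(H_k)\le(4M/\epsilon)^m\le\kappa_{\max}$, where $\kappa_{\max}$ is exactly the constant of \citet{Li26a}. In $\S$4 we check that this suffices for global convergence.
\end{itemize}

Both ingredients of the lemma are classical. The expansion of $v^TH^+v$ is the one used in the textbook proof that BFGS preserves positive definiteness \citep[Section 6.1]{NW06}. The angle estimate is a strengthened Cauchy-Schwarz inequality, used in the same way in the analysis of two-level preconditioners \citep{EV91}. We have not seen the two combined to bound the spectrum of an L-BFGS matrix.

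\section{Two-Sided L-BFGS}

Throughout, $n,m\ge1$ and $0<\epsilon\le M$. In our notation, Algorithm 3 of \citet{Li26a} reads as follows.

\begin{algorithm}[H]
\caption{Two-Sided L-BFGS}\label{alg:two}
\begin{algorithmic}
\Require Starting point $x_0$, tolerance $\tau$, and parameters $m,\epsilon,M$
\State Start with $k=0$ and an empty buffer.
\While{$\|g_k\|>\tau$}
  \State If the buffer is empty, let $H_k=I$. Otherwise, let $H_k=H^{(\hat m)}$, with seed $\gamma_{\hat m}I$.
  \State Move to $x_{k+1}=x_k-\alpha_kH_kg_k$, where $\alpha_k$ satisfies \eqref{eq:wolfe}.
  \If{the new pair satisfies \eqref{eq:env}}
    \State Store it, and discard the oldest pair if the buffer now holds more than $m$.
  \EndIf
  \State $k\gets k+1$
\EndWhile
\State \Return $x_k$
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{Remark} The original pseudocode keeps the seed factor in a variable that starts at $1$ and changes only when a pair is stored, which produces the same matrices. Nothing is lost by assuming $\epsilon\le M$. Otherwise the Cauchy-Schwarz inequality shows that no pair satisfies \eqref{eq:env}, and $H_k=I$ for all $k$.

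\section{Upper Bound on the Condition Number}

We first determine how far a single update can spread the spectrum.

\begin{lemma}[Angle Lemma]\label{lem:angle}
Let $y^Ts>0$, and let $\gamma,\theta$ be given by \eqref{eq:os}. Suppose that an interval $[a,b]\subset(0,\infty)$ contains $\gamma$ and all eigenvalues of the symmetric matrix $H$. Then all eigenvalues of $H^+$ lie in
\[
\left[\frac{a}{1+\sin\theta},\ \frac{b}{1-\sin\theta}\right].
\]
\end{lemma}

\begin{proof}
Split a unit vector as $v=z+w$, where $w=\rho(s^Tv)y$. Then $s^Tz=0$, and \eqref{eq:bfgs} gives
\begin{equation}\label{eq:split}
v^TH^+v=z^THz+\rho(s^Tv)^2=z^THz+\gamma\|w\|^2.
\end{equation}
This number lies between $aE$ and $bE$, where $E=\|z\|^2+\|w\|^2$. Since $z\perp s$, only the component of $w$ orthogonal to $s$ contributes to $z^Tw$. That component has length $\|w\|\sin\theta$, because $w$ is a multiple of $y$. By the law of cosines,
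\[
|1-E|=2|z^Tw|\le2\|z\|\,\|w\|\sin\theta\le E\sin\theta.
\]
Hence $1/(1+\sin\theta)\le E\le1/(1-\sin\theta)$, which proves the claim.
\end{proof}

To state the theorem in full, we recall the constant of \citet{Li26a}. The function $h(\lambda)=\lambda-\ln\lambda$ decreases from $\infty$ to $1$ on $(0,1]$ and increases from $1$ to $\infty$ on $[1,\infty)$.

\begin{definition}[The Constant $\kappa_{\max}$]\label{def:kmax}
Let
\[
C^\star=n\max\left\{h\Big(\frac1M\Big),\,h\Big(\frac1\epsilon\Big)\right\}+\frac m\epsilon+m\ln\frac{(n+m)M}{\epsilon}.
\]
Since $C^\star>n$, the equation $h(\lambda)=C^\star-n+1$ has two positive roots $m_1<1<M_1$. Set $\kappa_{\max}=M_1/m_1$.
\end{definition}

\begin{theorem}[Uniform Upper Bound on $\kappa(H_k)$]\label{thm:main}
For every objective $f$ and every iteration $k$, the matrix $H_k$ of Two-Sided L-BFGS is positive definite, and
\[
\kappa(H_k)\le\left(\frac{4M}{\epsilon}\right)^m\le\kappa_{\max}.
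\]
\end{theorem}

\begin{proof}
If the buffer is empty, then $H_k=I$ and $\kappa(H_k)=1$. Otherwise let $a=\min_j\gamma_j$ and $b=\max_j\gamma_j$. The interval $[a,b]$ contains every $\gamma_j$ and the spectrum of the seed. Lemma~\ref{lem:angle} only widens the interval, so it applies to each of the $\hat m$ updates in turn:
\begin{equation}\label{eq:product}
\lambda_{\min}(H_k)\ge\frac{a}{\prod_j(1+\sin\theta_j)},\qquad
\lambda_{\max}(H_k)\le\frac{b}{\prod_j(1-\sin\theta_j)}.
\end{equation}
By \eqref{eq:os}, the two envelope conditions say that $\cos^2\theta_j\ge\epsilon\gamma_j$ and $\gamma_j\ge1/M$. As $1+\sin\theta_j\le2$, we have $1-\sin\theta_j\ge\frac12\cos^2\theta_j\ge\frac12\epsilon\gamma_j$. Therefore
\begin{equation}\label{eq:enclosure}
\lambda_{\min}(H_k)\ge\frac{1}{2^{\hat m}M},\qquad
\lambda_{\max}(H_k)\le\Big(\frac2\epsilon\Big)^{\hat m}\frac{b}{\gamma_1\cdots\gamma_{\hat m}}\le\Big(\frac2\epsilon\Big)^{\hat m}M^{\hat m-1},
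\end{equation}
because $b$ cancels one of the $\gamma_j$. Dividing gives $\kappa(H_k)\le(4M/\epsilon)^{\hat m}\le(4M/\epsilon)^m$.

It remains to compare constants. Put $R=C^\star-n+1$. Since $h\ge1$,
\[
R\ge1+m\ln\frac{(m+1)M}{\epsilon}\ge1+\ln2>h(2).
\]
Thus $M_1>2$, while $1/m_1=e^{R-m_1}>e^{R-1}$. It follows that $\kappa_{\max}\ge2(m+1)^m(M/\epsilon)^m$. Finally, $2(m+1)^m\ge4^m$: this reads $4\ge4$ for $m=1$ and $18\ge16$ for $m=2$, and it is clear for $m\ge3$.
\end{proof}

\noindent
\textbf{Remark} Theorem~\ref{thm:main} contains Theorem 6 of \citet{Li26a}. Since $(4M/\epsilon)^m$ does not involve $n$, it also gives the condition number bound in Theorem 2.5 of \citet{Li26b}, whose constant is that of Definition~\ref{def:kmax} with $n$ replaced by $2m$. Both papers reach their bounds through the further claim that every eigenvalue of $H_k$ lies in $[m_1,M_1]$. That claim is false, as we show in $\S$5.2. For a nonempty buffer, \eqref{eq:enclosure} is a valid replacement.

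\section{Convergence Analysis}

The proof of the convergence theorem of \citet[Theorem 9]{Li26a} quotes the enclosure $[m_1,M_1]$. We repeat the standard argument of Zoutendijk \citep[see][Theorem 3.2]{NW06} to confirm that the condition number bound is all it needs.

\begin{theorem}[Global Convergence]
Let $f$ be continuously differentiable, let $\Omega=\{x: f(x)\le f(x_0)\}$ be bounded, and let $\nabla f$ be $\beta$-Lipschitz on $\Omega$. If Two-Sided L-BFGS generates infinitely many iterates, then $\|g_k\|\to0$.
\end{theorem}

\begin{proof}
Since $H_k$ is positive definite, $g_k^Tp_k<0$, and the first condition in \eqref{eq:wolfe} keeps the iterates in $\Omega$. The second condition gives
\[
(1-c_2)|g_k^Tp_k|\le(g_{k+1}-g_k)^Tp_k\le\beta\alpha_k\|p_k\|^2.
\]
Also $|g_k^Tp_k|\ge\lambda_{\min}(H_k)\|g_k\|^2$ and $\|p_k\|\le\lambda_{\max}(H_k)\|g_k\|$. By the first condition and Theorem~\ref{thm:main},
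\[
f(x_k)-f(x_{k+1})\ge\frac{c_1(1-c_2)}{\beta}\,\frac{(g_k^Tp_k)^2}{\|p_k\|^2}
\ge\frac{c_1(1-c_2)}{\beta}\Big(\frac{\epsilon}{4M}\Big)^{2m}\|g_k\|^2.
\]
As $f$ is bounded below on the compact set $\Omega$, summing over $k$ gives $\sum_k\|g_k\|^2<\infty$.
\end{proof}

\section{Numerical Examples}

The following two examples can be checked by hand. Neither is used in the proofs above.

\subsection{Sharpness of the Exponent}

Let $n\ge2$ and $t=\sqrt{M/\epsilon-1}$, and let $u_0,\dots,u_m$ alternate between two orthonormal vectors. Fill the buffer with
\[
s_j=u_j,\qquad y_j=\epsilon(u_j-tu_{j-1}),\qquad j=1,\dots,m.
\]
Both conditions in \eqref{eq:env} hold with equality, and every $\gamma_j$ equals $1/M$. In the $j$th update, the vector $v=u_j$ splits with $z=tu_{j-1}$, so \eqref{eq:split} gives
\[
u_j^TH^{(j)}u_j\ge t^2\,u_{j-1}^TH^{(j-1)}u_{j-1}.
\]
Hence $\lambda_{\max}(H^{(m)})\ge t^{2m}/M$. In the last update, $v=y_m/\|y_m\|$ splits with $z=0$, so $\lambda_{\min}(H^{(m)})\le1/M$. Therefore
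\[
\kappa(H^{(m)})\ge\Big(\frac M\epsilon-1\Big)^m.
\]
No bound that holds for all buffers in the envelope can have a lower power of $M/\epsilon$ than that of Theorem~\ref{thm:main}.

\subsection{An Eigenvalue Outside $[m_1,M_1]$}

Take $n=m=2$, $\epsilon=1$, $M=400$, and $\tau<1$. Using bump functions, choose a smooth $f$ with $f(x_k)=-k$ and $\nabla f(x_k)=g_k$ for $k=0,1,2$, where
\[
\begin{aligned}
x_0&=(0,0), & x_1&=(1,0), & x_2&=(\tfrac32,-\tfrac12),\\
g_0&=(-1,0), & g_1&=(0,1), & g_2&=(10,10).
\end{aligned}
\]
The two resulting pairs are $s=(1,0)$, $y=(1,1)$ and $s=(\frac12,-\frac12)$, $y=(10,9)$. Both satisfy \eqref{eq:env}, and they give
\[
H_0=I,\qquad
H_1=\frac12\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad
H_2=\frac12\begin{pmatrix}163&-181\\-181&201\end{pmatrix}.
\]
For $k=0,1$ we have $x_{k+1}=x_k-H_kg_k$, $g_k^Tp_k\in\{-1,-\frac12\}$, and $g_{k+1}^Tp_k=0$. The unit steps therefore satisfy \eqref{eq:wolfe}, and this is a run of Algorithm~\ref{alg:two}.

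Here $C^\star-n+1<28<h(32)$, so $M_1<32$. For the constant of \citet{Li26b}, the corresponding value is less than $39<h(43)$, so $M_1<43$. However, the diagonal of $H_2$ shows that $\lambda_{\max}(H_2)>100$.

The discrepancy comes from Lemma 5 of \citet{Li26a}. For $\psi(H)=\operatorname{tr}H-\ln\det H$, that lemma asserts
\[
\psi(H^+)\le\psi(H)+\frac{\|s\|^2}{y^Ts}-1-\ln\frac{y^Ts}{s^TH^{-1}s}.
\]
With $H=I$, $s=(1,0)$, and $y=(1,1)$, the left side is $3$ and the right side is $2$. The original recursion of \citet{BN89} concerns $\psi(H^{-1})$ and is not affected.

\section{Discussion}

The proof shows what the envelope does. Inequality \eqref{eq:product} uses only $y_j^Ts_j>0$, so every OS-scaled L-BFGS matrix, with or without a safeguard, satisfies
\[
\kappa(H_k)\le\frac{\max_j\gamma_j}{\min_j\gamma_j}\ \prod_{j=1}^{\hat m}\frac{1+\sin\theta_j}{1-\sin\theta_j}.
\]
For a single pair, the right side is the classical condition number of the scaled memoryless BFGS matrix \citep[cf.][]{OS76}. For fixed memory depth, ill-conditioning thus has only two possible sources: OS factors of very different sizes, and pairs that are nearly orthogonal. The envelope limits both.

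Treating the two ends of the spectrum alike has a cost. Our lower eigenvalue bound $2^{-m}/M$ is weaker, for $m\ge2$, than the bound $1/((m+1)M)$ that follows from \citet{MAM24}, and we do not claim that the factor $4^m$ is optimal. Moreover, the buffer in $\S$5.1 was chosen freely. It would be interesting to know how much smaller the condition number must be along runs on a restricted class of objectives, such as convex quadratics.

\end{document}
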